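# Tree-Based Reinforcement Learning from Leaf Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration with an ensemble of regression trees (FQIT) computes a value function from stored sample transitions. Its incremental counterpart, tree-based stochastic factorization (TBSF), replaces the transitions with counts of how often each leaf was followed by each other leaf. These counts omit which leaves of different trees were reached together, and in general the two algorithms disagree. This paper asks how many leaves must be counted jointly in order to recover FQIT's value function. We show that joint counts of $j$ leaves determine it up to a worst-case error of $\Theta(H\min\{1,\sqrt{|A|H}/j\})$, where $H$ is the effective horizon and $|A|$ is the number of actions. The constants are absolute. The upper bound is attained by a form of value iteration whose action probabilities are polynomials in the leaf indicators. For a fixed number of actions, the direct extension of TBSF needs a quadratically larger $j$. We also show that in a $k$-dimensional state space the error vanishes at $j=k$, whatever the number and depth of the trees, and in general not before.

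## 1 Introduction

Fitted Q-iteration with trees (FQIT) is a standard method for batch reinforcement learning (Ernst, Geurts, and Wehenkel 2005). Since it revisits every transition at every iteration, Barreto (2014) proposed an incremental substitute, tree-based stochastic factorization (TBSF). This algorithm adds each transition to a table of counts and then discards it.

With a single tree the table loses nothing. With several trees it loses the dependence between them: it records how often each leaf was reached, but not which leaves were reached by the same transition. FQIT needs this information because it averages over the trees before maximizing over the actions. The known bounds on the distance between the two algorithms can be of the order of the whole range of the values.

It is natural to enlarge the table by counting pairs of leaves, triples, and so on. We ask how much of FQIT's value function is determined at each stage. The question concerns every algorithm that could be run on the table.

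We answer it up to absolute constants. For an error $\epsilon$ below a constant fraction of the horizon $H$, it is necessary and sufficient to count
$$j=\Theta\big(\sqrt{|A|}\,H^{3/2}/\epsilon\big)$$
leaves jointly. This number does not depend on the size of the ensembles or on the amount of data. Applying TBSF's own construction to the enlarged table requires $j=\Omega(H^3/\epsilon^2)$. Finally, exact recovery never requires $j$ to exceed the dimension of the state space.

## 2 Reinforcement Learning

We consider Markov decision processes (MDPs) with state space $S$, a finite set $A$ of at least two actions, rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Values lie in $[0,H]$, where $H=1/(1-\gamma)$. For each action $a$ the agent has a finite multiset $S^a$ of transitions $(s,r,\hat s)$. We make no assumption on how they were collected. All constants hidden by $O$, $\Omega$, and $\Theta$ are absolute.

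A model used for planning need not describe the whole distribution of the next state. Wan et al. (2019) show that the expected next feature vector suffices when state values are linear in the features. Kudashkina et al. (2021) show by a counterexample that it does not suffice for linear *action* values, because of the maximization. Sharma and Precup (2026) obtain analytic backups in continuous control by separating the maximization from the expectation. Here we keep the maximization and ask how many moments of the features are needed to deal with it.

## 3 Fitted Q-Iteration Using Trees

Let $T^a$ be the ensemble associated with action $a$. Throughout the paper we assume the following:

(i) The trees are fixed, and every leaf of $T^a$ contains the start state of some transition in $S^a$.

Let $X$ be the set of all leaves, each labeled by its tree and its action. The *transitions of* a leaf $x$ of $T^a$ are those in $S^a$ that start in $x$, and $E_x$ denotes the average over them. Define the probability vector $\mathbf d^a(s)\in\mathbb R^X$ by
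$$d^a_x(s)=\frac{1}{|T^a|}\,I\{x\text{ is a leaf of }T^a\text{ and }s\in x\},$$
where $I$ is the indicator function. With the leaf values scaled to $[0,1]$, FQIT starts from $\mathbf q_0=\mathbf 0$ and computes
$$q_{t+1}(x)=E_x\Big[(1-\gamma)r+\gamma\max_a\langle \mathbf d^a(\hat s),\mathbf q_t\rangle\Big],\qquad \hat Q_t(s,a)=H\langle \mathbf d^a(s),\mathbf q_t\rangle. \tag{1}$$

This is value iteration in an MDP $\hat M$, which we regard as defined on all of $S$. Action $a$ in state $s$ draws a leaf from $\mathbf d^a(s)$ and then replays a uniformly chosen transition of that leaf. Hence $\hat Q_t$ converges to a limit $\hat Q^*$.

### Stochastic Factorization

The two draws above factor each transition matrix of $\hat M$ into two stochastic matrices. TBSF multiplies the factors in the opposite order, an operation known as the stochastic-factorization trick (Barreto and Fragoso 2011). Its effect is easiest to describe under an assumption that we use only where stated:

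(ii) All ensembles consist of the same $L$ trees.

Let $x^a_l(s)$ be the leaf containing $s$ in the $l$th tree of $T^a$. Under (ii), TBSF is recursion (1) with the substitution
$$\max_a\frac1L\sum_{l}q_t(x^a_l(\hat s))\quad\longrightarrow\quad\frac1L\sum_l\max_a q_t(x^a_l(\hat s)). \tag{2}$$
Barreto (2014) shows that the result overestimates $\hat Q_t$, by at most a quantity of order $H$ times the spread of the leaf rewards. He also uses the soft homomorphisms of Sorg and Singh (2009) to identify cases in which the error is zero, among them $L=1$.

## 4 Planning from Leaf Counts

### Counts of Higher Order

For $x\in X$ and $Y\subseteq X$, let $z(x,Y)$ be the number of transitions of $x$ whose end state lies in every leaf of $Y$. The *counts of order $j$* are the numbers $z(x,Y)$ with $|Y|\le j$, together with the sum of the rewards of each leaf. They can be updated one transition at a time. TBSF uses only counts of order one.

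We measure what the counts leave undetermined by
$$e_j=\sup\ \max_{s,a}\,\big|\hat Q^*(s,a)-\hat Q^{*\prime}(s,a)\big|.$$
Here $|A|$ and $\gamma$ are fixed. The supremum is over all state spaces, all ensembles, and all pairs of data sets with the same counts of order $j$, and $\hat Q^*,\hat Q^{*\prime}$ are the two resulting value functions. Any method that sees only the trees and these counts has worst-case error at least $e_j/2$.

If $f$ is a polynomial of degree at most $j$ in the vectors $\mathbf d^a(\hat s)$, then $E_x[f]$ is a known linear combination of the ratios $z(x,Y)/z(x,\emptyset)$. This suggests replacing the maximum in (1) with a polynomial. For two actions one can use the classical approximation of the absolute value with error $O(1/j)$, as in moment-matching arguments (Kong and Valiant 2017). The errors add up over the horizon and give $e_j=O(H^2/j)$. To do better, we let the error at a state depend on how much the trees disagree there.

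### Algorithm

Fix leaf values $\mathbf u\in[0,1]^X$ and $\lambda\in(0,1]$. For a probability vector $\mathbf d$, define
$$\mu(\mathbf d)=\sum_x d_xu(x),\qquad \sigma^2(\mathbf d)=\sum_x d_xu(x)^2-\mu(\mathbf d)^2,\qquad U(\mathbf d)=\mu(\mathbf d)+\lambda\sigma^2(\mathbf d).$$
Thus $U$ is the prediction of an ensemble plus a bonus for disagreement. It has degree two in $\mathbf d$, and it lies in $[0,1]$ because $\sigma^2\le\mu(1-\mu)$.

For every $\eta\in(0,1]$, Lemma 4 of the supplementary material constructs polynomials $\pi_a$ in $(\mathbf d^b)_{b\in A}$ of degree $O(\sqrt{|A|/(\lambda\eta)})$. Whenever their arguments are probability vectors, they are nonnegative, sum to one, and satisfy
$$\sum_a\pi_a\,U(\mathbf d^a)\ \ge\ \max_a\mu(\mathbf d^a)-\eta. \tag{3}$$
Algorithm 1 uses the left-hand side of (3) in place of the maximum. We call it *polynomial Q-iteration* (PQI).

**Algorithm 1** PQI

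**Input:** the trees, the counts, and $\lambda\in(0,1/4]$
**Output:** approximate value functions $\tilde Q_t(s,a)=H\langle\mathbf d^a(s),\mathbf u_t\rangle$

1. Set $\eta\leftarrow\lambda/H$ and $\mathbf u_0\leftarrow\mathbf 0$.
2. For $t=0,1,\dots$:
   - Build $U_t$ and the polynomials $\pi_{t,a}$ of (3) from $\mathbf u_t$.
   - For every leaf $x$, use the counts to compute
$$u_{t+1}(x)\leftarrow\min\Big\{1,\ \eta+E_x\Big[(1-\gamma)r+\gamma\sum_a\pi_{t,a}(\hat s)\,U_t(\mathbf d^a(\hat s))\Big]\Big\}.$$

Here $\pi_{t,a}(s)$ is the polynomial evaluated at $(\mathbf d^b(s))_{b\in A}$. The *PQI policy* takes action $a$ with probability $\pi_{t,a}(s)$ when $t$ steps remain.

## 5 Theoretical Analysis

We now compare PQI with FQIT and show that no other use of the counts has a better worst-case rate. All proofs are in the supplementary material that follows the references.

**Proposition 1** *PQI uses only counts of order $O(\sqrt{|A|H}/\lambda)$. For all $t$, $s$, and $a$,*
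$$0\le\tilde Q_t(s,a)-\hat Q_t(s,a)\le4\lambda H.$$
*From any state of $\hat M$, the expected $t$-step return of the PQI policy is within $5\lambda H$ of the optimum.*

The bonuses do not accumulate in proportion to the horizon. The variance across trees is part of the variance of one step of $\hat M$, and the sum of such variances along a trajectory is bounded. This is the total-variance principle of Azar, Munos, and Kappen (2013). It applies because the bonus in (3) involves only the action that is selected. The proof uses nothing about trees beyond the fact that the $\mathbf d^a(s)$ are probability vectors. It therefore extends to other exact stochastic factorizations, with moments in place of counts.

**Proposition 2** *For all $\gamma\ge1/2$, $|A|\ge2$, and $j\ge1$,*
$$e_j=\Theta\left(H\min\left\{1,\frac{\sqrt{|A|H}}{j}\right\}\right).$$
*The lower bound holds with axis-parallel cuts in dimension $O(|A|+j\sqrt{|A|})$. It also holds for the worst-case loss in $\hat M$ of any policy computed from the counts. Under Assumption (ii), the lower bound holds with $\sqrt H$ in place of $\sqrt{|A|H}$.*

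The rate resembles those of quantum algorithms, whose outcome probabilities are polynomials of low degree (Beals et al. 2001). The expression $\sqrt{|A|}H^{3/2}/\epsilon$ appears in the lower bound of Wang et al. (2021) on quantum queries to a simulator. Doriguello (2026) combines maximum finding with variance-sensitive mean estimation in that model. These results count oracle queries, and a lower bound on queries does not imply one on degree. Our construction of (3) does borrow two ideas from quantum computing: the arctangent phases of Kothari and O'Donnell (2023), and the interleaving of amplification with error reduction of Høyer, Mosca, and de Wolf (2003). We work directly with polynomials and lose no logarithmic factors.

There is a simpler way to use counts of order $j$. Under (ii), apply the stochastic-factorization trick with $j$-tuples of independently drawn leaves as the intermediate states. This replaces the right-hand side of (2) with
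$$E\Big[\max_a\frac1j\sum_{i=1}^jq_t(x^a_{l_i}(\hat s))\Big], \tag{4}$$
where $l_1,\dots,l_j$ are independent and uniform on $\{1,\dots,L\}$. Call this method TBSF($j$), so that TBSF(1) is TBSF.

**Proposition 3** *For all $\gamma\ge1/2$ and $j\ge1$, there is a two-action problem satisfying (i) and (ii) on which the limit of TBSF($j$) exceeds $\hat Q^*$ by $\Omega(H\min\{1,\sqrt{H/j}\})$ at some state-action pair.*

For a fixed number of actions, PQI thus needs only the square root of the order required by TBSF($j$), up to a constant.

The hard problems behind Proposition 2 have a dimension that grows with $j$. Our last result shows that this is unavoidable when the trees are of the usual kind:

(iii) $S\subseteq\mathbb R^k$, and each internal node is split by a half-space, not necessarily axis-parallel.

**Proposition 4** *Under Assumption (iii), the counts of order $k$ determine $\hat Q_t$ exactly for every $t$. For every $k\ge2$, the counts of order $k-1$ do not in general determine $\hat Q^*$, even under (ii) and with axis-parallel cuts.*

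The proof shows that any function of the leaves containing a state is a sum of functions that each involve at most $k$ trees. For trees with a single cut this is a known property of hyperplane arrangements (Varchenko and Gelfand 1987), and our reduction step follows Smolensky (1997). The additional point is that the depth of the trees does not matter. In a planar task such as mountain car, counting pairs of end leaves is enough to reproduce FQIT with any fixed ensembles.

## 6 Examples

We describe two domains that can be solved exactly. They supply the lower bounds of the previous section.

### The Parity Domain

Let $S=\{0,1\}^k$, with $k\ge2$, and let there be two actions. Both use $k$ trees, the $l$th of which reads bit $l$. All transitions start at $\mathbf 0$ or $\mathbf 1$. Action 1 pays $0$ from $\mathbf 0$ and $1$ from $\mathbf 1$, while action 2 always pays $1-1/k$. For each start state and action, the end states have the same empirical distribution $\nu$.

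Let $m(s)$ be the fraction of ones in $s$, and let $W=E_\nu[\max_a\hat Q^*(s,a)]$. Then $\hat Q^*(s,1)=m(s)+\gamma W$ and $\hat Q^*(s,2)=1-1/k+\gamma W$. Therefore
$$W=H\big(1-1/k+\nu(\mathbf 1)/k\big).$$

Take $\nu$ uniform either on the strings of even parity or on those of odd parity. The two data sets have the same counts of order $k-1$, but their value functions differ by $\gamma H2^{1-k}/k$. For $k=2$, FQIT gives $W=3H/4$ and $W=H/2$, respectively, whereas TBSF gives $3H/4$ in both cases.

### The Corridor Domain

A state is a pair $(i,\xi)$. Here $i\in\{-N,\dots,N\}$ is a position, and $\xi$ consists of one block of $L$ bits per action. The $l$th tree of $T^a$ reads the position and the $l$th bit of block $a$. Let $m_a(\xi)$ be the fraction of ones in block $a$, and let $F(\xi)=\max_a m_a(\xi)$.

The data depend on a rational number $f_0\in[0,1]$ and a distribution $\nu$ of $\xi$ with rational probabilities. For every action, position $i$, and bit $b$, the same number of transitions start at $(i,b\mathbf 1)$. Their empirical distribution is as follows:

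- The new position is $i^+=\min\{i+1,N\}$ with probability $(1+b-f_0)/2$, and $i^-=\max\{i-1,-N\}$ otherwise.
- The new string is independent of the new position and has distribution $\nu$.
- The reward is $1$ if the new position is positive, and $0$ otherwise.

In $\hat M$, action $a$ moves up from $(i,\xi)$ with probability $p_a=(1+m_a(\xi)-f_0)/2$. Hence
$$\hat Q_{t+1}((i,\xi),a)=p_aW_t(i^+)+(1-p_a)W_t(i^-),$$
where $W_t(i)=I\{i>0\}+\gamma E_\nu[\max_a\hat Q_t((i,\xi),a)]$. By induction $W_t$ is nondecreasing in $i$, so an action with the largest $m_a(\xi)$ is always optimal. After the first move, the position is therefore a random walk whose probability of moving up is
$$p=\tfrac12\big(1+E_\nu[F]-f_0\big). \tag{5}$$

A change of order $1/\sqrt H$ in $p$ near $1/2$ changes the value by order $H$. The counts of order $j$, however, depend on $\nu$ only through its marginals on at most $j$ bits.

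We also use a *shared corridor*, which satisfies (ii). It has a single block, read by the trees of all actions. Action 1 is as before, and the other actions use $1-b$ in place of $b$ in the probability of moving up. The analysis above holds with $m_1$ the fraction of ones and $m_a=1-m_1$ for $a\ge2$.

## 7 Conclusion

We determined how much of FQIT's value function survives when the transitions are replaced with joint counts of $j$ leaves. In the worst case, the uncertainty stays of the order of the whole range of the values until $j$ is about $\sqrt{|A|H}$, and then decreases as $1/j$. It vanishes once $j$ reaches the dimension of the state space. PQI attains the optimal worst-case rate, while TBSF($j$) does not.

These results concern the information in the counts. A full table of order $j$ can have on the order of $|X|^{j+1}$ entries, and we do not claim that PQI is practical for large $j$. One question remains open. When all actions share the same trees, our bounds match in $H$ and $j$, but we do not know whether the factor $\sqrt{|A|}$ is necessary.

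# Supplementary Material

## A Construction of the Policy

Fix $\mathbf u\in[0,1]^X$ and $\lambda\in(0,1]$, and write $y_+=\max\{y,0\}$.

A *procedure of degree $n$* is a random experiment with finitely many outcomes whose probabilities are polynomials of degree at most $n$ in the input probability vectors. Procedures may be run in sequence with fresh randomness, each chosen according to the earlier outcomes. The probability of a sequence of outcomes is then a product, so the degrees add. A *test* is a procedure that accepts or rejects.

**Lemma 1** *For $b\in[0,1]$ and $g\in(0,1]$, there is a test of degree $O(1/\sqrt{\lambda g})$ that accepts with probability at least $3/4$ if $\mu(\mathbf d)\ge b$, and at most $1/4$ if $U(\mathbf d)\le b-g$.*

*Proof.* Put $y_x=u(x)-b\in[-1,1]$, $\tau=\sqrt{g/\lambda}$, and $\alpha_x=\arctan(y_x/\tau)$. Define the $\pi$-periodic function
$$G(\theta)=\sum_xd_x\tan(\alpha_x+\theta).$$

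We first show that the sign of $G$ gives the correct answer on $(0,\ell)$, where $\ell=\arctan(\lambda\tau/4)\ge\sqrt{\lambda g}/5$. For $\theta$ in this interval, $\omega=\tan\theta$ lies in $(0,\lambda\tau/4)$, and
$$\tau\tan(\alpha_x+\theta)=y_x+\frac{\omega(\tau^2+y_x^2)}{\tau-\omega y_x}.$$
The denominator is at least $3\tau/4$, so the fraction lies in $(0,\lambda(\tau^2+y_x^2)/3]$. Averaging over $x$ gives
$$\mu-b<\tau G(\theta)\le\mu-b+\tfrac13\big(g+\lambda\sigma^2+\lambda(\mu-b)^2\big).$$
If $\mu\ge b$, then $G(\theta)>0$. If $U\le b-g$, then $g+\lambda\sigma^2\le b-\mu$ and $\lambda(\mu-b)^2\le b-\mu$. In that case $\tau G(\theta)\le(\mu-b)/3<0$.

Next we show that the Fourier coefficient of $I\{G(\theta)>0\}$ at $e^{2\mathrm ik\theta}$ is a polynomial in $\mathbf d$ of degree at most $|k|$. The case $k=0$ is an instance of the classical invariance of Cauchy laws (Letac 1977). With $\zeta_x=e^{2\mathrm i\alpha_x}$, define for $|z|<1$
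$$\Gamma(z)=\sum_xd_x\frac{1-\zeta_xz}{1+\zeta_xz}=1+2\sum_{k\ge1}(-z)^k\sum_xd_x\zeta_x^k.$$
This function has positive real part, so its principal logarithm is analytic in the disc. Write $\log\Gamma(z)=\sum_{k\ge1}c_kz^k$. The series $\Gamma-1$ has no constant term, and its coefficients are linear in $\mathbf d$. Expanding the logarithm therefore shows that $c_k$ is a polynomial in $\mathbf d$ of degree at most $k$.

The harmonic function $\frac12-\frac1\pi\operatorname{Im}\log\Gamma$ takes values in $(0,1)$. Since $\Gamma(e^{2\mathrm i\theta})=-\mathrm iG(\theta)$, its radial limit at $e^{2\mathrm i\theta}$ is $I\{G(\theta)>0\}$, except at the finitely many zeros and poles of the rational function $\Gamma$. By dominated convergence, the Fourier coefficients of this indicator are $1/2$ for $k=0$ and $\mathrm ic_k/(2\pi)$ for $k\ge1$. Those for negative $k$ are their conjugates.

Finally, take the Fejér density on a period,
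$$K_n(\theta)=\frac{\sin^2n\theta}{\pi n\sin^2\theta}=\frac1\pi\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)e^{2\mathrm ik\theta},\qquad n=\lceil6/\ell\rceil.$$
Its mass outside $(-\ell/2,\ell/2)$ is at most $2\cot(\ell/2)/(\pi n)\le4/(\pi n\ell)<1/4$. The test draws $\theta$ with density $K_n(\theta-\ell/2)$ and accepts if $G(\theta)>0$. With probability at least $3/4$ the angle lies in $(0,\ell)$, where the answer is correct. The acceptance probability is a fixed linear combination of the Fourier coefficients with $|k|<n$, so its degree is less than $n$. ∎

The next lemma makes large mistakes less likely than small ones.

**Lemma 2** *For $b\in[0,1]$, $g\in(0,1]$, and $\delta\in(0,1/2]$, there is a test of degree $O(\log(1/\delta)/\sqrt{\lambda g})$ whose acceptance probability $w$ satisfies*
$$w(\mathbf d)\ge1-\delta\ \text{ if }\mu(\mathbf d)\ge b,\qquad w(\mathbf d)\,\big(b-g-U(\mathbf d)\big)_+\le\delta g\ \text{ for all }\mathbf d.$$

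*Proof.* For each integer $l\ge0$ with $2^lg\le1$, take the test of Lemma 1 with gap $2^lg$. Reduce its error to $\delta2^{-l-1}$ by a majority vote over independent runs. Accept if all the resulting tests accept.

The first property follows from the union bound. For the second, suppose that $b-U>g$. Since $b-U\le1$, one of the indices used satisfies $2^lg\le b-U<2^{l+1}g$. Then $w\le\delta2^{-l-1}$, so $w\,(b-U)\le\delta g$.

The degree is $O\big(\sum_l(l+\log(1/\delta))2^{-l/2}/\sqrt{\lambda g}\big)$, as claimed. ∎

We now search over the actions, adapting the recursion of Høyer, Mosca, and de Wolf (2003). Write $U_a=U(\mathbf d^a)$ and $M=\max_a\mu(\mathbf d^a)$.

**Lemma 3** *For $b,g,\delta$ as in Lemma 2, there is a procedure of degree $O(\log^2(1/\delta)\sqrt{|A|/(\lambda g)})$ that returns an action or nothing. If $M\ge b$, it returns an action with probability at least $1-\delta$. For all inputs,*
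$$\sum_a\Pr\{a\text{ is returned}\}\,(b-g-U_a)_+\le\delta g.$$

*Proof.* Let $n=\lceil8\ln(1/\delta)\rceil$, $\delta'=\delta/(2n)$, and $R=\lceil\log_9|A|\rceil$. Let $w_i$ be the polynomial of Lemma 2 with error parameter $\delta'18^{-i}$. Define $\rho_0,\dots,\rho_R$ by
$$\rho_0(a)=\frac{w_0(\mathbf d^a)}{|A|},\qquad p_i=\sum_a\rho_i(a),\qquad\rho_{i+1}(a)=(3-4p_i)^2\,\rho_i(a)\,w_{i+1}(\mathbf d^a).$$
If $p=\sin^2\varphi$, then $p(3-4p)^2=\sin^23\varphi\le1$. By induction, each $\rho_i$ is nonnegative with total mass at most one. It thus defines a procedure that returns $a$ with probability $\rho_i(a)$, and nothing with probability $1-p_i$. Run each of these $R+1$ procedures $n$ times, and return the first action obtained, if any.

Suppose that $\mu(\mathbf d^a)\ge b$. Then $\prod_iw_i(\mathbf d^a)\ge1-\frac{18}{17}\delta'\ge\frac12$. If $\sum_{i\le R}p_i\le1/8$, we would have
$$p_R\ge\rho_R(a)\ge\frac{9^R}{2|A|}\prod_{i<R}\Big(1-\frac{4p_i}3\Big)^2\ge\frac12\Big(1-\frac83\cdot\frac18\Big)=\frac13,$$
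a contradiction. So $\sum_ip_i>1/8$, and the probability of returning nothing is at most $e^{-n/8}\le\delta$.

For any input, $(3-4p_i)^2\le9$ gives $\rho_i(a)\le9^iw_i(\mathbf d^a)/|A|$. By Lemma 2,
$$\sum_a\rho_i(a)(b-g-U_a)_+\le2^{-i}\delta'g.$$
Summing over all runs gives at most $2n\delta'g=\delta g$.

Finally, $\deg\rho_{i+1}\le3\deg\rho_i+\deg w_{i+1}$, and $\deg w_i=O((i+\log(1/\delta))/\sqrt{\lambda g})$. Hence $\deg\rho_i=O(3^i\log(1/\delta)/\sqrt{\lambda g})$. The total degree is at most $n\sum_{i\le R}\deg\rho_i$, and $3^R\le3\sqrt{|A|}$. ∎

**Lemma 4** *For $\eta\in(0,1]$, there is a procedure of degree $O(\sqrt{|A|/(\lambda\eta)})$ that always returns an action $\hat a$ and satisfies $E[U_{\hat a}]\ge M-\eta$. Its outcome probabilities $\pi_a$ therefore satisfy (3).*

*Proof.* Let $K$ be the least integer with $12\cdot2^{-K}\le\eta$. Put $g_k=2^{-k}$ and $\delta_k=4^{k-K}/2$. Then $\sum_{k=1}^K\delta_kg_k\le g_K$.

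The procedure keeps a level $v$, initially $0$, and an action $\hat a$, initially arbitrary. In rounds $k=1,\dots,K$ it performs the following step twice. If $v+2g_k\le1$, it calls Lemma 3 with $(b,g,\delta)=(v+2g_k,g_k,\delta_k)$. If an action is returned, that action becomes $\hat a$ and $v$ increases by $g_k$.

Say that a call *misses* if $M\ge b$ and nothing is returned. As long as there are no misses, $M-v\le2g_k$ at the end of round $k$. Indeed, by induction the round starts with $M-v\le4g_k$, and each step taken while $M-v\ge2g_k$ lowers this difference by $g_k$.

The first miss occurs in round $k$ with probability at most $2\delta_k$. In that event the final level satisfies $M-v\le4g_k$, because $v$ never decreases. Thus
$$E[M-v]\le2g_K+8\sum_k\delta_kg_k\le10g_K.$$

If no call returns an action, then $v-U_{\hat a}\le0$. Otherwise the final level equals $b-g$ for the last call that returned one. In both cases, $v-U_{\hat a}$ is at most the sum of $(b-g-U_a)_+$ over all calls that returned an action $a$. Applying Lemma 3 conditionally on the earlier outcomes gives
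$$E[v-U_{\hat a}]\le2\sum_k\delta_kg_k\le2g_K.$$
Adding the two bounds yields $E[M-U_{\hat a}]\le12g_K\le\eta$.

The degree is
$$O\Big(\sqrt{|A|/\lambda}\,\sum_{k\le K}(K-k+1)^2\,2^{k/2}\Big)=O\big(\sqrt{|A|/(\lambda\eta)}\big).\qquad∎$$

## B Proof of Proposition 1

With $\eta=\lambda/H$, the polynomial $\sum_a\pi_{t,a}U_t(\mathbf d^a)$ has degree $O(\sqrt{|A|H}/\lambda)$ by Lemma 4. Counts of that order therefore suffice. Note also that $\mathbf u_t\in[0,1]^X$ for all $t$.

Suppose that $\mathbf u_t\ge\mathbf q_t$. By (3), the second argument of the minimum in Algorithm 1 is at least $q_{t+1}(x)$. Since $q_{t+1}(x)\le1$, induction gives $\mathbf u_t\ge\mathbf q_t$ for all $t$.

For the other direction, define the leaf values of the PQI policy by $\mathbf q^\pi_0=\mathbf 0$ and
$$q^\pi_{t+1}(x)=E_x\Big[(1-\gamma)r+\gamma\sum_a\pi_{t,a}(\hat s)\langle\mathbf d^a(\hat s),\mathbf q^\pi_t\rangle\Big].$$
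Comparison with (1) shows that $\mathbf q^\pi_t\le\mathbf q_t$.

Let $\phi(y)=y+2\lambda y^2$, applied to vectors entry by entry. On $[0,1]$ this function is convex, and $1\le\phi'\le2$ because $\lambda\le1/4$. Hence
$$\phi(U(\mathbf d))\le\phi(\mu(\mathbf d))+2\lambda\sigma^2(\mathbf d)=\langle\mathbf d,\phi(\mathbf u)\rangle. \tag{6}$$
Apply $\phi$ to the update of Algorithm 1. Using $\phi'\le2$, Jensen's inequality, the bound $\phi(r)\le r+2\lambda$, and (6), we obtain
$$\phi(u_{t+1}(x))\le2\eta+2\lambda(1-\gamma)+E_x\Big[(1-\gamma)r+\gamma\sum_a\pi_{t,a}(\hat s)\langle\mathbf d^a(\hat s),\phi(\mathbf u_t)\rangle\Big].$$
The first two terms add up to $4\lambda(1-\gamma)$. By induction, $\phi(\mathbf u_t)\le\mathbf q^\pi_t+4\lambda$. Altogether,
$$\mathbf q_t\le\mathbf u_t\le\phi(\mathbf u_t)\le\mathbf q^\pi_t+4\lambda\le\mathbf q_t+4\lambda.$$
Taking inner products with $H\mathbf d^a(s)$ proves the bound on $\tilde Q_t$.

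The same chain, together with (3) and (6), gives
$$\max_a\langle\mathbf d^a(s),\mathbf q_t\rangle\le\eta+\sum_a\pi_{t,a}(s)U_t(\mathbf d^a(s))\le\eta+4\lambda+\sum_a\pi_{t,a}(s)\langle\mathbf d^a(s),\mathbf q^\pi_t\rangle.$$
After multiplication by $H$, the left-hand side is the optimal $t$-step return, and the last sum is the return of the PQI policy. Since $\eta\le\lambda$, the loss is at most $5\lambda H$. ∎

## C Proofs of Propositions 2 and 3

We use two published results. The *approximate degree* of a Boolean function is the least degree of a real polynomial that is within $1/3$ of it at every Boolean input.

- The majority of $L$ bits has approximate degree $\Omega(L)$ (Paturi 1992).
- For every Boolean function $f$, the OR of $n$ copies of $f$ on disjoint inputs has approximate degree $\Omega(\sqrt n)$ times that of $f$ (Ben-David et al. 2018, Theorem 1).

The next lemma is the standard duality between approximation and indistinguishability (see Bogdanov et al. 2016).

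**Lemma 5** *Let $F:\{0,1\}^n\to\mathbb Q$ and $\epsilon>0$. Suppose that no polynomial of degree at most $j$ is within $\epsilon$ of $F$ everywhere. Then there are distributions $\nu_0,\nu_1$ with rational probabilities and equal marginals on every set of at most $j$ bits, such that $E_{\nu_1}[F]-E_{\nu_0}[F]\ge2\epsilon$.*

*Proof.* By linear-programming duality, the least uniform error is the maximum of $\sum_\xi\psi(\xi)F(\xi)$ over all $\psi$ with $\|\psi\|_1\le1$ that are orthogonal to the polynomials of degree at most $j$. The program is rational, so it has a rational maximizer $\psi$. This maximizer has $\|\psi\|_1=1$ and $\sum_\xi\psi(\xi)=0$. Take $\nu_1=2\psi_+$ and $\nu_0=2(-\psi)_+$. ∎

**Lemma 6** *Let $\gamma\ge1/2$ and $\beta\in(0,1]$. Let $Z_t$ be the walk on the corridor that starts at $Z_0\in\{-1,1\}$ and moves up with probability $p$. Put $J(p)=\sum_{t\ge0}\gamma^t\Pr\{Z_t>0\}$. For $N$ large enough,*
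$$J\big(\tfrac{1+\beta}2\big)-J\big(\tfrac12\big)=\Omega\big(H\min\{1,\beta\sqrt H\}\big).$$

*Proof.* The walls change $J$ by at most $H\gamma^N$, so it suffices to treat the walk on the integers. There $Z_t>0$ exactly when the number of upward moves is at least $k=\lfloor(t-Z_0)/2\rfloor+1$. The probability of this event is nondecreasing in $p$.

For $t\ge2$ we have $1\le k\le t$ and $|k-t/2|\le3/2$. The derivative of the probability with respect to $p$ is
$$t\binom{t-1}{k-1}p^{k-1}(1-p)^{t-k}.$$
When $1/2\le p\le1/2+1/(4\sqrt t)$, we have $4p(1-p)\ge1-1/(4t)$, and Stirling's formula shows that the derivative is $\Omega(\sqrt t)$. So each probability with $t\ge H\ge2$ increases by $\Omega(\min\{1,\beta\sqrt H\})$. These terms have total weight $H\gamma^{\lceil H\rceil}\ge H/8$. ∎

**Proof of Proposition 2.** For the upper bound, run PQI with $\lambda=C\sqrt{|A|H}/j$, where $C$ is the constant in Proposition 1. Two data sets with the same counts of order $j$ yield the same $\tilde Q_t$. Their functions $\hat Q_t$ therefore differ by at most $4\lambda H$, and so do the limits. If $\lambda>1/4$, use the trivial bound $e_j\le H$ instead.

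For the lower bound, take the corridor with $L=2k+1$ trees per action. Fix the last block so that it has $k+1$ ones, and then so that it has $k$ ones. The difference between the two resulting values of $F$ is
$$\frac1L\,I\{\text{no other block has a majority of ones}\}.$$
A polynomial of degree at most $j$ within $1/(6L)$ of $F$ would thus give one within $1/3$ of the OR of $|A|-1$ majorities. By the two results quoted above, this requires $j\ge c_0\sqrt{|A|}\,L$ for an absolute constant $c_0>0$.

Let $L$ be the least odd integer greater than $j/(c_0\sqrt{|A|})$. Lemma 5 then supplies $\nu_0$ and $\nu_1$ with
$$\beta:=E_{\nu_1}[F]-E_{\nu_0}[F]\ge\frac1{3L}=\Omega\big(\min\{1,\sqrt{|A|}/j\}\big).$$

Build one data set from each distribution, using $f_0=E_{\nu_0}[F]$ and the same number of transitions in both. This is possible because all probabilities are rational. Membership in $j$ given leaves depends only on the position and on at most $j$ bits, so the counts of order $j$ agree.

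By (5), the two walks move up with probabilities $1/2$ and $(1+\beta)/2$. For a fixed state $(0,\xi)$ and action $a$, the first move has the same distribution in both models. Moreover, $\hat Q^*((0,\xi),a)$ is the average of $J(p)$ over the resulting position $Z_0$. Lemma 6 now gives the claimed gap. The cuts are axis-parallel, and the dimension is $1+|A|L=O(|A|+j\sqrt{|A|})$.

For the statement about policies, add an initial position and an absorbing position, both distinguished by every tree. From the initial position, action 1 moves to position $1$ with reward $1$. Its value is then $J(1/2)$ or $J((1+\beta)/2)$, according to the data set. Every other action moves to the absorbing position. That move and all later ones pay a constant reward, chosen so that the return is midway between the two values of action 1. New strings are drawn as before, so the counts still agree. A policy computed from the counts takes action 1 with the same probability in both models. In one of them it therefore loses at least a quarter of the gap.

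Under (ii), use the shared corridor with $L$ even, so that $F=\max\{m_1,1-m_1\}$. Changing the last bit from $0$ to $1$ changes $F$ by $1/L$ if the other bits have a majority of ones, and by $-1/L$ otherwise. By Paturi's bound, for some even $L=O(j)$ no polynomial of degree at most $j$ is within $1/(6L)$ of $F$. The rest of the argument applies with $\beta=\Omega(1/j)$. ∎

**Proof of Proposition 3.** Take the shared corridor with two actions and $L$ even. Let $f_0=1/2$, and let $\nu$ be concentrated on a string with $L/2$ ones. By (5), FQIT's walk has $p=1/2$.

The induction of Section 6 also applies to (4). The values remain nondecreasing in the position, so the maximum selects the action whose $j$ sampled trees give the larger probability of moving up. Let $B$ be binomial with parameters $j$ and $1/2$. Then TBSF($j$) evaluates the walk with $p=(1+\beta)/2$, where
$$\beta=E\,\big|B/j-1/2\big|=\Omega(1/\sqrt j)$$
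by Khintchine's inequality. For a fixed state $(0,\xi)$ and action, the first move has the same distribution for both methods. Lemma 6 completes the proof. ∎

## D Proof of Proposition 4

Identify each node of each tree with the indicator function of its region. A node other than a root is the product of its parent and a function $h$ of the form $I\{f>0\}$ or $I\{f\le0\}$, with $f$ affine. We claim that every product of nodes is a linear combination of products of at most $k$ nodes.

We use induction on the sum of the depths of the factors. Roots equal $1$ and can be dropped. If at most $k$ factors remain, there is nothing to prove. Otherwise choose $k+1$ of them, and let $h_i$ and $f_i$, for $i=1,\dots,k+1$, describe their last cuts.

The linear parts of $k+1$ affine functions on $\mathbb R^k$ are dependent. Hence $\sum_ic_if_i$ is identically equal to a constant $c_0$, for some coefficients $c_1,\dots,c_{k+1}$ that are not all zero. After changing all signs if necessary, either $c_0<0$, or $c_0=0$ and some $c_i$ is positive. In both cases, no point has $f_i>0$ for all $i$ with $c_i>0$ and $f_i\le0$ for all other $i$.

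It follows that $\prod_i\tilde h_i$ is identically zero for some choice of $\tilde h_i\in\{h_i,1-h_i\}$. Expanding this identity expresses $h_1\cdots h_{k+1}$ as a linear combination of products over proper subsets of the indices. Multiply it by the parents of the chosen nodes and by the remaining factors. The original product becomes a linear combination of products in each of which at least one node has been replaced by its parent. These have smaller total depth, which proves the claim.

Call a nonempty intersection of one leaf from every tree a *cell*. The indicator of a cell is a product of nodes, and each node is a sum of leaves. By the claim, this indicator is a linear combination of products of at most $k$ leaves, with coefficients that depend only on the trees. The counts of order $k$ therefore determine how many transitions of each leaf end in each cell. All the vectors $\mathbf d^a$ are constant on a cell, so these numbers and the reward sums determine every step of (1).

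The parity domain of Section 6 shows that order $k-1$ is not sufficient. ∎
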